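\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\rate}[1]{|#1|^{\downarrow}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\av}{av}

\title{A genericity analysis of strong metric subregularity\\
for Lipschitz mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong metric subregularity, that is, positivity of the steepest
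displacement rate, survives small perturbations. This paper asks whether
small perturbations can also create it. Given a $k$-dimensional subspace
$E$ of $\R^n$, the Lipschitz mappings from $\R^n$ to $\R^m$ that are
strongly metrically subregular at every point of $E$ are shown to be dense
in the Lipschitz norm if and only if $k\le1$ and $m>n+k$. Every Lipschitz
curve in $\R^3$ even becomes bi-Lipschitz after an arbitrarily small
perturbation. For $n\ge2$ no codimension suffices: a typical nonexpansive
mapping $f$ is such that, for every contraction $g$, the steepest
displacement rate of $f+g$ vanishes on a dense $G_\delta$ set. Thus
Whitney's theorem on the density of embeddings has a counterpart in the
Lipschitz norm only for curves. The results are applied to the isolated
calmness of solution mappings to parameterized equations.
\end{abstract}

\section{Introduction}\label{sec:1}

A regularity assumption in optimization is usually justified on two
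grounds. It should be stable, so that small errors in the data do not
destroy it, and it should be generic, so that data violating it are
exceptional. For strong metric subregularity, which underlies error
estimates and the local convergence of Newton-type methods
(see \cite{CDK,DR09}), the first issue is well understood. Uderzo \cite{U}
characterized the property as the positivity of the steepest displacement
rate, and showed that an additive perturbation lowers this rate by at most
its calmness modulus. Radius theorems identify the rate with the size of
the smallest calm perturbation that destroys the property
(see \cite{DR04,GK}).

The present paper concerns the second issue. In \cite{U} it is observed
that the property can be created for a scalar function that is calm from
below, by adding a sufficiently large multiple of the distance from the
reference point. This suggests the following question. \emph{Can a
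Lipschitz mapping $f:\R^n\to\R^m$ be made strongly metrically subregular
at all points of a given subspace $E$, in particular at all points of
$\R^n$, by a perturbation with arbitrarily small Lipschitz constant?}

A count of dimensions suggests an answer. One has to keep the quotients
$(f(z)-f(x))/\|z-x\|$, with $x\in E$, away from zero. They depend on $n+k$
variables, where $k=\dim E$, so the expected condition is $m>n+k$. For
$E=\R^n$ this is the bound $m\ge2n+1$ in Whitney's theorem on the density
of smooth embeddings \cite{W}. The same bound governs bi-Lipschitz
embeddings of semialgebraic sets \cite{BFJ}.

It is proved below that the count is correct for $k\le1$, whereas for
$k\ge2$ the answer is negative for every $m$. In the latter case the
failure is as large as possible: a typical nonexpansive mapping cannot be
repaired by any perturbation with Lipschitz constant less than $1$,
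although constant $1$ allows one to cancel the mapping altogether.

The closest earlier results on small Lipschitz perturbations concern
properties that disregard null sets, such as having an image of positive
measure, being essentially injective, or having null level sets
(see \cite{BL,Ba,BT}). In \cite{Ch} density in the Lipschitz norm is
studied for mappings that attain the infimum of their difference
quotients. On the negative side, a theorem of Dymond and Maleva \cite{DM}
implies that a typical nonexpansive mapping cannot be repaired by a
\emph{differentiable} contraction. That theorem applies to curves as well,
so it does not detect the dichotomy found here.

The paper is arranged as follows. Section~\ref{sec:2} presents the basic
notions and a criterion for the generic vanishing of the steepest
displacement rate. In Section~\ref{sec:3} the required perturbations are
constructed for $k\le1$. Section~\ref{sec:4} contains the obstruction for
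$k\ge2$ and the resulting characterization, Theorem~\ref{thm:main}.
Parameterized equations are considered in Section~\ref{sec:5}, and some
comments are collected in the last section.

\section{Strong metric subregularity along a subspace}\label{sec:2}

Throughout, $n,m\ge1$, the spaces $\R^n$ and $\R^m$ carry the Euclidean
norm, $\B$ is the closed unit ball, and $E$ is a linear subspace of $\R^n$
of dimension $k\ge0$. Lebesgue measure is denoted by $|\cdot|$ and the
mean value over an interval $I$ by $\av_I$. The Lipschitz constant of $f$
is $\lip f$. For a unit vector $e$, set
\[
 \lip_e f=\sup_{x\in\R^n,\ s>0}\frac{\|f(x+se)-f(x)\|}{s}.
\]
The Lipschitz mappings vanishing at $0$ form a Banach space
$\Lip_0(\R^n,\R^m)$ under the norm $\lip$. The symbol $\cN$ stands for its
closed unit ball, equipped with the weaker topology of locally uniform
convergence. This is a compact metrizable space, and ``typical'' refers to
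a residual subset of it. Additive constants play no role in what follows.

\begin{definition}
(i) The \emph{steepest displacement rate} \cite{U} of $f:\R^n\to\R^m$ at
$x$ is
\[
 \rate{f}(x)=\liminf_{v\to0}\frac{\|f(x+v)-f(x)\|}{\|v\|}.
\]
If $v$ is restricted to a nonempty cone $C\subseteq\R^n\setminus\{0\}$,
the lower limit is denoted by $\rate{f}_C(x)$, and by $\rate{f}_e(x)$ when
$C=\{se:s>0\}$.

(ii) The mapping $f$ is \emph{strongly metrically subregular} at $x$ if,
for some $\kappa\ge0$, one has $\|z-x\|\le\kappa\|f(z)-f(x)\|$ for all $z$
near $x$. Equivalently, $\rate{f}(x)>0$. The set of all
$f\in\Lip_0(\R^n,\R^m)$ having this property at every $x\in E$ is denoted
by $\cS(E)$.

(iii) The \emph{injectivity constant of $f$ along $E$} is
\[
 \alpha_E(f)=\inf\left\{\frac{\|f(z)-f(x)\|}{\|z-x\|}:\
 x\in E,\ z\in\R^n\setminus\{x\}\right\}.
\]
\end{definition}

For $x\in E$, the definitions give
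\begin{equation}\label{eq:basic}
 \alpha_E(f)\le\rate{f}(x)\le\rate{f}_C(x),\qquad
 |\alpha_E(f+g)-\alpha_E(f)|\le\lip g .
\end{equation}
A Lipschitz mapping is a bi-Lipschitz embedding exactly when
$\alpha_{\R^n}(f)>0$. Note also that $\lip g$ is the supremum over $\R^n$
of the calmness moduli of $g$. Hence the Lipschitz norm is the one
dictated by the stability theorem of \cite{U}, when that theorem is
applied at all points.

\begin{example}\label{ex:linear}
Let $f$ be Lipschitz and let $\Lambda$ range over the $m\times n$
matrices. If $m\ge n$, the theorems of Rademacher and Fubini show that,
for almost every $\Lambda$, the derivative of $f+\Lambda$ is injective
almost everywhere. So $f+\Lambda$ is strongly metrically subregular almost
everywhere.

If $m>2n$, then $f+\Lambda$ is also injective for almost every $\Lambda$
(compare \cite{SYC}). Indeed, an equality $\Lambda(z-x)=f(x)-f(z)$ with
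$z_i\ne x_i$ expresses $\Lambda$ as a locally Lipschitz function of $x$,
$z$ and the columns other than the $i$th one. These are $2n+m(n-1)<mn$
variables. Thus in high codimension neither measure nor topology obstructs
the density of $\cS(E)$.
\end{example}

To formulate a criterion for the failure of density, call a family $\cG$
of mappings from $\R^n$ to $\R^m$ \emph{admissible} if its members have
uniformly bounded Lipschitz constants, and if it is closed under pointwise
limits, addition of constants and the rescalings
$g\mapsto g(a+r\,\cdot)/r$, where $a\in\R^n$ and $r>0$.

\begin{definition}
Fix $E$, a cone $C$ as above, an admissible family $\cG$ and $c>0$.

(i) A \emph{$c$-collision} of a mapping $h$ is a pair $(x,z)$ with
$x\in E$, $z-x\in C$ and $\|h(z)-h(x)\|<c\|z-x\|$.

(ii) A nonexpansive mapping $\Phi:\R^n\to\R^m$ is a \emph{$c$-trap} if
there is $R>0$ such that, for every $g\in\cG$, the mapping $\Phi+g$ has a
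$c$-collision with both points in $R\B$.
\end{definition}

\begin{proposition}\label{pro:baire}
Suppose that a $c$-trap exists for every $c>0$. Then a typical $f\in\cN$
has the following property: for every $g\in\cG$, the set
$\{x\in E:\rate{f+g}_C(x)=0\}$ is a dense $G_\delta$ subset of $E$.
\end{proposition}

\begin{proof}
For $a\in E$ and an integer $i\ge1$, let $\mathcal U(a,i)$ consist of
those $f\in\cN$ for which every $f+g$, $g\in\cG$, has a $(1/i)$-collision
in $a+i^{-1}\B$. The absence of such collisions is a system of non-strict
inequalities, and $\{g\in\cG:g(0)=0\}$ is compact by the Arzel\`a--Ascoli
theorem. Therefore the complement of $\mathcal U(a,i)$ is closed.

To see that $\mathcal U(a,i)$ is dense, take $f\in\cN$ and a $(1/i)$-trap
$\Phi$, with radius $R$ and with $\Phi(0)=0$. Let $0<s<1/i$, put
$r=s/(2R)$, and denote by $\Pi_s$ the metric projection onto $s\B$. Define
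\[
 f_s(a+x)=f(a+x-\Pi_sx)+r\,\Phi\big((2\Pi_{s/2}x-\Pi_sx)/r\big).
\]
For $\|x\|\ge s$ the second term vanishes. For $\|x\|\le s$ the first term
is constant and $\Pi_sx=x$. Since $\mathrm{Id}-\Pi_s$ and
$2\Pi_{s/2}-\mathrm{Id}$ are nonexpansive, so is $f_s$. Moreover,
$\|f_s-f\|_\infty\le2s$, and $f_s(a+rx)=f(a)+r\Phi(x)$ for $x\in R\B$.
Applying the trap property to $g(a+r\,\cdot)/r$ gives
$f_s-f_s(0)\in\mathcal U(a,i)$. Density follows by letting $s\to0$.

Now let $f$ belong to $\mathcal U(a,i)$ for all $i$ and all $a$ in a
countable dense subset of $E$, and let $g\in\cG$. Let $O_i$ be the set of
$x\in E$ for which $f+g$ has a $(1/i)$-collision $(x,z)$ with
$\|z-x\|\le2/i$. The sets $O_i$ are open in $E$ and decreasing, and $O_j$
meets $a+j^{-1}\B$ for all $j$ and all the above $a$. Hence each $O_i$ is
dense. Their intersection is the set in the statement.
\end{proof}

\begin{remark}
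Inserting a small copy of a model mapping is a usual device in the study
of typical Lipschitz mappings. For linear models see
\cite[Lemma 3.2]{DM}.
\end{remark}

\section{Perturbations that create strong metric subregularity}\label{sec:3}

The count of dimensions enters through the following elementary fact.

\begin{lemma}\label{lem:avoid}
Given $A\ge1$ and $\delta>0$, there is $\mu=\mu(m,A,\delta)\in(0,1]$ with
the following property. Let $d<m$ and $\ell>0$, let $S\subseteq\R^d$ have
diameter at most $A\ell$, and let $\Psi:S\to\R^m$ be $(A/\ell)$-Lipschitz.
Then $\dist(v,\Psi(S))\ge\mu$ for some $v\in\delta\B$.
\end{lemma}

\begin{proof}
For $\mu\le1$, the set $S$ is a union of at most $C_0\mu^{-d}$ sets of
diameter at most $\mu\ell/A$, where $C_0=C_0(m,A)$. The
$\mu$-neighbourhood of $\Psi(S)$ thus has measure at most
$C_0\mu^{-d}(2\mu)^m|\B|\le2^mC_0\mu|\B|$. It suffices to take
$2^mC_0\mu<\delta^m$.
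\end{proof}

\subsection{The case of curves}

Lemma~\ref{lem:avoid} repairs a curve at one place and one scale. The
difficulty is that infinitely many scales need repair, while the slopes of
the corrections must have a small sum. The first step is to prevent the
curve from being almost constant on any interval. The two halves of an
interval $Q$ are denoted by $Q^-$ and $Q^+$.

\begin{lemma}\label{lem:move}
Let $m\ge2$ and $0<\epsilon\le1/2$, and let $f:I\to\R^m$ be nonexpansive
on a compact interval $I$. There is $g:I\to\R^m$, with
$\lip g\le4\epsilon$, such that
\[
 \diam\,(f+g)(J)\ge\frac{\epsilon^2}{32}|J|
 \quad\text{for every interval }J\subseteq I .
\]
\end{lemma}

\begin{proof}
Let $Q$ range over the intervals obtained from $I$ by repeated halving.
Put $M_Q=\av_Qf'$ and $c=\epsilon^2/4$. Vectors $G_Q$ will be chosen so
that $G_Q=(G_{Q^-}+G_{Q^+})/2$ and, with $H_Q=M_Q+G_Q$,
\[
 \text{(a)}\ \ \|G_Q\|\le\epsilon(1+\|H_Q\|),\qquad
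 \text{(b)}\ \ \max\{\|H_{Q^-}\|,\|H_{Q^+}\|\}\ge c .
\]
Start with $G_I=0$, and suppose that $G_Q$ satisfies (a). Set
$u=G_Q/(1+\|H_Q\|)$, so that $\|u\|\le\epsilon$, and take a unit vector
$\xi$ with $\langle\xi,H_Q\rangle=\|H_Q\|$. For $M\in\R^m$, the equation
$\Gamma=(1+\langle\xi,M+\Gamma\rangle)u$ has the unique solution
\[
 \Gamma(M)=\frac{1+\langle\xi,M\rangle}{1-\langle\xi,u\rangle}\,u .
\]
This solution is affine in $M$, it satisfies
$\|\Gamma(M)\|\le\epsilon(1+\|M+\Gamma(M)\|)$, and $\Gamma(M_Q)=G_Q$. So
the choice $G_{Q^\pm}=\Gamma(M_{Q^\pm})$ has the correct mean and
satisfies (a). If it satisfies (b), it is adopted.

Otherwise $\|M_{Q^\pm}+\Gamma(M_{Q^\pm})\|<c$ for both signs. In this case
take a unit vector $w\perp u$ and put $G_{Q^\pm}=\Gamma(M_{Q^\pm})\pm4cw$.
The mean is unchanged, $\|H_{Q^\pm}\|\ge3c$, and
\[
 \|G_{Q^\pm}\|^2\le\epsilon^2(1+c)^2+16c^2
 =\epsilon^2\big((1+c)^2+4c\big)\le\epsilon^2(1+3c)^2 .
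\]
Thus (b) holds for $Q$, and (a) holds for $Q^\pm$.

From (a) and $\|M_Q\|\le1$ one obtains $\|G_Q\|\le4\epsilon$. Hence there
is a $4\epsilon$-Lipschitz mapping $g$ whose increment over each $Q$ is
$|Q|G_Q$. Every interval $J\subseteq I$ contains some $Q$ with
$|Q|\ge|J|/4$. By (b), the increment of $f+g$ over one half of $Q$ has
norm at least $c|J|/8$.
\end{proof}

\begin{theorem}\label{thm:curve}
Let $m\ge3$ and $\epsilon>0$. There is $c=c(m,\epsilon)>0$ such that, for
every nonexpansive $f:\R\to\R^m$, some $g$ with $\lip g\le\epsilon$
satisfies
\begin{equation}\label{eq:bilip}
 \|(f+g)(t)-(f+g)(s)\|\ge c|t-s|,\qquad\forall s,t\in\R .
\end{equation}
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$. It is enough to obtain \eqref{eq:bilip} for
$s,t\in[0,1/3]$ with $t-s\ge\ell_0$, where $\ell_0>0$ is arbitrary and $c$
does not depend on $f$ or $\ell_0$. Indeed, rescaling then gives
\eqref{eq:bilip} on $[-j,j]$ for $t-s\ge1/j$, and the Arzel\`a--Ascoli
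theorem allows one to let $j\to\infty$.

By Lemma~\ref{lem:move}, there is $g_0$ with $\lip g_0\le\epsilon/2$ such
that $h_0=f+g_0$ satisfies
\begin{equation}\label{eq:move}
 \diam h_0(J)\ge\kappa|J|\quad\text{for all intervals }J\subseteq[-2,2],
 \qquad\kappa=2^{-11}\epsilon^2 .
\end{equation}
Note that $\lip h_0\le2$.

\emph{Step 1: bent intervals.} Consider two grids. The first consists of
the intervals $[i2^{-j},(i+1)2^{-j}]$, with $i\in\Z$ and $j\ge0$, and the
second of their translates by $1/3$. Only intervals contained in $[-2,2]$
are retained. An interval $J\subseteq Q$ is called \emph{long in $Q$} if
$|J|\ge|Q|/6$.

Every nondegenerate interval $J\subseteq[0,1/3]$ is long in some grid
interval. To see this, choose $j\ge0$ with $3|J|\le2^{-j}<6|J|$. At length
$2^{-j}$, endpoints from different grids are at least $2^{-j}/3$ apart, so
the interior of $J$ misses the endpoints of one of the grids.

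For a grid interval $Q$, let $a_Q$ be the affine mapping that agrees with
$h_0$ at the endpoints of $Q$, and put
$\beta(Q)=|Q|^{-1}\max_Q\|h_0-a_Q\|$. Call $Q$ \emph{bent} if
$\beta(Q)>\kappa/48$. For $[s,t]\subseteq Q$ one has
$\diam h_0([s,t])\le\|h_0(t)-h_0(s)\|+4\beta(Q)|Q|$. So \eqref{eq:move}
yields
\begin{equation}\label{eq:unbent}
 \|h_0(t)-h_0(s)\|\ge\tfrac{\kappa}{2}(t-s)
 \quad\text{if $[s,t]$ is long in $Q$ and $Q$ is not bent.}
\end{equation}

\emph{Step 2: a packing estimate.} Fix one grid. Put $H_Q=\av_Qh_0'$ and
$\Delta_Q=\|H_{Q^\pm}-H_Q\|$. Comparing $a_Q$ with $a_{Q^\pm}$ gives
$2\beta(Q)\le\Delta_Q+\max_\pm\beta(Q^\pm)$. Since
$(x+y)^2\le3x^2+\frac32y^2$, it follows that
\[
 \beta(Q)^2|Q|\le\tfrac34\Delta_Q^2|Q|
 +\tfrac34\sum_\pm\beta(Q^\pm)^2|Q^\pm| .
\]
Iterate this inequality, using that $\beta$ is bounded, and sum over the
grid intervals contained in a grid interval $Q_0$. The result is
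\[
 \sum_{Q\subseteq Q_0}\beta(Q)^2|Q|
 \le3\sum_{Q\subseteq Q_0}\Delta_Q^2|Q|\le12|Q_0| .
\]
The last inequality holds because the terms
$\Delta_Q^2|Q|=\sum_\pm\|H_{Q^\pm}\|^2|Q^\pm|-\|H_Q\|^2|Q|$ telescope and
$\|H_Q\|\le2$. Consequently,
\begin{equation}\label{eq:pack}
 \sum_{Q\subseteq Q_0,\ Q\text{ bent}}|Q|\le K|Q_0|,
 \qquad K=12(48/\kappa)^2 .
\end{equation}

\emph{Step 3: division into classes.} In each grid, consider the finite
family of bent intervals of length at least $\ell_0$. The \emph{depth} of
a member is the number of members strictly containing it. Put
$N=\lceil12K\rceil$ and divide the family according to the depth modulo
$N$. The two grids produce $2N$ classes, some of which may be empty.

For $Q$ in a class, let $Z_Q$ be what remains of $Q$ after removing all
members of that class strictly contained in $Q$. Every removed point lies
in at least $N$ bent subintervals of $Q$ from the same grid. By
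\eqref{eq:pack}, the removed set has measure at most $|Q|/12$. Therefore
\begin{equation}\label{eq:Z}
 |Z_Q\cap J|\ge|Q|/12\quad\text{whenever $J$ is long in $Q$.}
\end{equation}
Within one class, the sets $Z_Q$ are disjoint up to endpoints.

\emph{Step 4: the corrections.} Define recursively
\[
 \delta_1=\kappa/8,\qquad\mu_i=\mu(m,1000,\delta_i),\qquad
 \delta_{i+1}=\min\{\delta_i/2,\ \mu_i/48\}.
\]
The classes are treated one after another, and the members $Q$ of the
$i$th class in order of nondecreasing length. When $Q$ is treated, the
mapping $t\mapsto|Z_Q\cap[-2,t]|\,v_Q$ is added to the current mapping
$h$, with $v_Q\in\delta_i\B$. The sum of the corrections for the $i$th
class is $\delta_i$-Lipschitz. Since $\sum_i\delta_i\le\kappa/4$, all the
intermediate mappings are $3$-Lipschitz.

To choose $v_Q$, consider
\[
 \Psi(s,t)=\frac{h(s)-h(t)}{|Z_Q\cap[s,t]|}
 \quad\text{on}\quad\{(s,t)\in Q^2:t-s\ge|Q|/6\}.
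\]
The numerator is $3\sqrt2$-Lipschitz and bounded by $3|Q|$, and the
denominator is $\sqrt2$-Lipschitz. By \eqref{eq:Z}, $\Psi$ is
$(1000/|Q|)$-Lipschitz. As $m>2$, Lemma~\ref{lem:avoid} provides
$v_Q\in\delta_i\B$ at distance at least $\mu_i$ from the range of $\Psi$.
After the correction, the increment over any $[s,t]$ that is long in $Q$
has norm
\[
 |Z_Q\cap[s,t]|\cdot\|v_Q-\Psi(s,t)\|\ge\mu_i(t-s)/12 .
\]
Later corrections from the same class are constant on $Q$. Those from
later classes have total Lipschitz constant at most
$2\delta_{i+1}\le\mu_i/24$.

Let $g$ be the sum of $g_0$ and all the corrections. Then
$\lip g\le\epsilon/2+\kappa/4\le\epsilon$. In view of \eqref{eq:unbent},
the required inequality holds with
$c=\min\{\kappa/4,\mu_1/24,\dots,\mu_{2N}/24\}$, which depends only on $m$
and $\epsilon$.
\end{proof}

\begin{remark}
Step 2 is a form of Jones's estimate for $\beta$-numbers \cite{J}. Shifted
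grids and the splitting in Step 3 are standard in dyadic analysis
(see \cite{LN}). Treating finitely many classes with decreasing tolerances
is familiar from quantitative transversality (see \cite{Do}). The role of
Lemma~\ref{lem:move} is to ensure that only bent intervals need repair.
\end{remark}

\subsection{Points and lines in a larger space}

Away from $E$, corrections at different scales can be given disjoint
supports. This leads to the following extension.

\begin{theorem}\label{thm:line}
Let $k\le1$, $m>n+k$ and $\epsilon>0$. There is $c=c(n,m,\epsilon)>0$ such
that every nonexpansive $f:\R^n\to\R^m$ admits $g$ with
$\lip g\le\epsilon$ and $\alpha_E(f+g)\ge c$.
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$. Let $\pi$ be the orthogonal projection onto $E$,
and put $d(z)=\|z-\pi z\|$. If $k=1$, then $m\ge3$. Apply
Theorem~\ref{thm:curve} to $f|_E$ and $\epsilon/2$, obtaining a
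perturbation $g_0$ and a constant $c_0\le1$, and set $h_0=f+g_0\circ\pi$.
If $k=0$, set $h_0=f$ and $c_0=1$. In either case $\lip h_0\le2$ and, for
$x\in E$,
\[
 \|h_0(z)-h_0(x)\|\ge c_0\|\pi z-x\|-2d(z)\ge c_0\|z-x\|-3d(z).
\]
This is at least $c_0\|z-x\|/2$ whenever $6d(z)\le c_0\|z-x\|$.

To handle the other pairs, identify $E$ with $\R$ or with $\{0\}$. The
nonempty sets
\[
 W_{ij}=\{z:\ 2^j\le d(z)\le2^{j+1},\ \ i2^j\le\pi z<(i+1)2^j\},
 \qquad i,j\in\Z,
\]
cover $\R^n\setminus E$. Divide them into four classes according to the
parities of $i$ and $j$. The functions
$\chi_{ij}=\max\{0,2^{j-2}-\dist(\cdot,W_{ij})\}$ are nonexpansive, vanish
on $E$, and have disjoint supports within each class. The sets
\[
 S_{ij}=\{(x,z)\in E\times W_{ij}:\ c_0\|z-x\|\le6d(z)\}
\]
contain all the remaining pairs. On $S_{ij}$ one has
$\|z-x\|\le12\cdot2^j/c_0$, and $\diam S_{ij}\le A2^j$ with $A=100/c_0$.

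Put $\delta_1=\min\{\epsilon,c_0\}/8$, $\mu_l=\mu(m,A,\delta_l)$ and
$\delta_{l+1}=\min\{\delta_l/2,c_0\mu_l/192\}$. For $l=1,\dots,4$, add to
the current mapping $h$ the sum $\sum\chi_{ij}v_{ij}$ over the $l$th
class. Here $v_{ij}\in\delta_l\B$ is given by Lemma~\ref{lem:avoid} for
\[
 \Psi(x,z)=2^{2-j}(h(x)-h(z)),\qquad(x,z)\in S_{ij}.
\]
The lemma applies because $n+k<m$ and $\lip h\le3$. The added sum is
$\delta_l$-Lipschitz, and after it has been added one has on $S_{ij}$
\[
 \|h(z)-h(x)\|\ge2^{j-2}\mu_l\ge c_0\mu_l\|z-x\|/48 .
\]
Later additions reduce this bound by at most one half. The four additions
have total Lipschitz constant at most $\min\{\epsilon,c_0\}/4$. The
assertion follows with $c=\min_{l\le4}c_0\mu_l/96$.
\end{proof}

\section{Mappings that no contraction can repair}\label{sec:4}

A trap will now be built in the plane, with variables $(t,s)$, for
arbitrary $m$. It combines two mechanisms. In the first, a mapping pursues
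a collision by successively smaller and faster motions in $t$, and
succeeds unless the perturbation reacts much faster than the mapping
moves. The second ensures that, at some place in the square, the
perturbation cannot react so fast.

\subsection{A pursuit lemma}

Fix $L\in(0,1)$, and set $\delta=(1-L)/4$ and $\rho=L+2\delta<1$. Choose
$v_1,\dots,v_N\in\B\subset\R^m$ such that every point of $\B$ is within
$\delta$ of one of them, and put $P=2N+1$. Let $b:\R\to\B$ be the
continuous $1$-periodic mapping that is affine on each $[i/P,(i+1)/P]$,
vanishes at $0$, and equals $v_i$ on $[(2i-1)/P,2i/P]$ for $i=1,\dots,N$.
Given a positive multiple $q$ of $P$, define
\[
 \phi_0=0,\qquad\phi_j(u)=\sum_{i=0}^{j-1}\rho^i\,b(q^iu)\quad(j\ge1).
\]
These mappings are $1$-periodic and vanish on $\Z$. As $\|b'\|\le2P$, they
satisfy
\begin{equation}\label{eq:phi}
 \|\phi_j'\|\le4Pq^{j-1}\quad\text{almost everywhere.}
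\end{equation}

\begin{lemma}\label{lem:pursuit}
Let $K,R$ be positive integers, let $A>0$, and assume
$q\ge KAP^K/(\delta\rho^K)$. Let
$\gamma_0=0,\gamma_1,\dots,\gamma_K:[0,R]\to\R^m$ be Lipschitz mappings.
Suppose that:

\noindent(i) $\|\gamma_{j+1}-\gamma_j\|\le L\rho^j$ on $[0,R]$ for
$0\le j<K$;

\noindent(ii) $\av_{[0,R]}\|\phi_j'+\gamma_j'\|\le Aq^{j-1}$ for
$1\le j\le K$.

\noindent Then $\|\phi_K(u)+\gamma_K(u)\|\le\rho^K$ for some $u\in[0,R]$.
\end{lemma}

\begin{proof}
Put $D_j=\phi_j+\gamma_j$ and $w=\sum_{j=1}^Kq^{1-j}\|D_j'\|$. It suffices
to find, for $j=0,\dots,K$, an interval $I_j\subseteq[0,R]$ of the form
$[lq^{-j},(l+1)q^{-j}]$, $l\in\Z$, such that
\[
 \|D_j\|\le\rho^j\ \text{ on }I_j,\qquad\av_{I_j}w\le P^jKA .
\]
The interval $I_0$ exists because $D_0=0$ and $\av_{[0,R]}w\le KA$.

Suppose that $I_j$ has been found, with $j<K$. Then
\[
 \diam D_j(I_j)\le q^{j-1}\int_{I_j}w\le P^jKA/q\le\delta\rho^j .
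\]
Since $-D_j/\rho^j$ maps $I_j$ into $\B$, there is an index $i$ with
$\|D_j+\rho^jv_i\|\le2\delta\rho^j$ throughout $I_j$. Now $I_j$ is a full
period of $b(q^j\cdot)$, so this mapping equals $v_i$ on one of the $P$
equal parts of $I_j$. Call that part $J$. On $J$, hypothesis (i) gives
\[
 \|D_{j+1}\|\le\|D_j+\rho^jv_i\|+\|\gamma_{j+1}-\gamma_j\|
 \le(2\delta+L)\rho^j=\rho^{j+1}.
\]
Moreover, $\av_Jw\le P\av_{I_j}w$. As $P$ divides $q$, the interval $J$ is
a union of intervals $[lq^{-j-1},(l+1)q^{-j-1}]$. One of them on which $w$
has the least mean serves as $I_{j+1}$.
\end{proof}

\subsection{A trap in the plane}

\begin{proposition}\label{pro:trap}
Let $0<L<1$, $B\ge1$ and $c>0$. There is a nonexpansive
$\Phi:\R^2\to\R^m$ with the following property. If $g:[0,1]^2\to\R^m$ is
$B$-Lipschitz in the first variable and $L$-Lipschitz in the second, then
there exist $t$ and $s<s'$ in $[0,1]$ such that
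\[
 \|(\Phi+g)(t,s')-(\Phi+g)(t,s)\|<c\,(s'-s).
\]
\end{proposition}

\begin{proof}
It suffices to construct, for arbitrary $L,B,c$ as above and arbitrary
$\theta\in(0,1)$, a mapping $F$ on $[0,1]^2$ that has the stated property
and is $2\theta$-Lipschitz in $t$ and $(1-\theta)^{-1}$-Lipschitz in $s$.
Indeed, such an $F$ has $\lip F\le\Theta:=2\theta+(1-\theta)^{-1}$. One
then chooses $\theta$ with $\Theta L<1$, constructs $F$ for
$(\Theta L,\Theta B,c)$, and takes for $\Phi$ the composition of
$F/\Theta$ with the metric projection onto the square.

\emph{Step 1: the building block.} Let $\delta,\rho,P,b$ be as in the
previous subsection. Choose $K\ge1$ with $\rho^K<c$, and put
\[
 \lambda=2B^2/\theta^2,\qquad A=2+4P(1+\sqrt\lambda).
\]
Next fix $q$ as required in Lemma~\ref{lem:pursuit}, and put
\[
 \omega=\frac{\theta}{4Pq^{K-1}},\qquad\eta=\frac{\omega^2}{3}<1 .
\]
Let $s_j=\sum_{i=0}^{j-1}\rho^i$, so that $s_0=0$. Let $S=2s_{K+1}$ and
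$J_j=[s_j,s_j+\theta\rho^j]$ for $0\le j\le K$. Define
$\psi:\R\times[0,S]\to\R^m$ by
\[
 \psi(u,s)=\phi_j(u)\ \text{ for }s\in J_j,\qquad\psi(u,S)=0,
\]
and by affine interpolation in $s$ on the gaps. The gap between $J_j$ and
$J_{j+1}$ has length $(1-\theta)\rho^j$, while
$\|\phi_{j+1}-\phi_j\|\le\rho^j$. The last gap has length at least
$s_{K+1}\ge\|\phi_K\|$. Thus $\psi$ is $(1-\theta)^{-1}$-Lipschitz in $s$.
By \eqref{eq:phi}, it is $(\theta/\omega)$-Lipschitz in $u$. It is bounded
by $S$, and it vanishes when $u\in\Z$ or $s\in\{0,S\}$.

\emph{Step 2: the construction.} At stage $\nu\ge0$ there will be a
mapping $F_\nu$ and finitely many non-overlapping closed rectangles,
called \emph{cells}. On each cell $Q$ one has
$F_\nu(t,s)=t\,a(Q)+\text{const}$, where the \emph{slope} $a(Q)\in\R^m$
has norm at most $2\theta$. At stage $0$, $F_0=0$ and the only cell is the
square.

Let $Q=I\times[\sigma_0,\sigma_1]$, with $I=[t_0,t_0+\ell]$, be a cell of
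stage $\nu$. If $\|a(Q)\|>\theta$, the mapping is left unchanged on $Q$,
and the children of $Q$ are its left and right halves.

If $\|a(Q)\|\le\theta$, the cell is called \emph{active}. Choose an
integer $R\ge2$ so large that $\tau=\ell/R$ and $r=\omega\tau$ satisfy
\begin{equation}\label{eq:r}
 rS\le\min\{\sigma_1-\sigma_0,\ 2^{-\nu},\ \eta\ell/(2B)\}.
\end{equation}
On $I\times[\sigma_0,\sigma_0+rS]$, add to $F_\nu$ the mapping
\[
 (t,s)\longmapsto r\,\psi\Big(\frac{t-t_0}{\tau},\frac{s-\sigma_0}{r}\Big).
\]
It vanishes on the boundary of that rectangle and is $\theta$-Lipschitz in
$t$. The children of $Q$ are the rectangles $I'\times(\sigma_0+rJ_j)$,
where $0\le j\le K$ and $I'$ is one of the $Rq^K$ equal parts of $I$. On
$I'$ the mapping $\phi_j((\cdot-t_0)/\tau)$ is affine. So the child has
slope $a(Q)+\omega\phi_j'$, which has norm at most $2\theta$.

This defines $F_{\nu+1}$, and the children are the cells of stage $\nu+1$.
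By induction, every $F_\nu$ is $2\theta$-Lipschitz in $t$ and
$(1-\theta)^{-1}$-Lipschitz in $s$. By \eqref{eq:r}, the sequence
converges uniformly to a mapping $F$ with the same bounds.

All changes made to $F_\nu$ occur in the interiors of the cells of stage
$\nu$, so $F=F_\nu$ on their boundaries. For an active cell as above, the
segments $I\times\{\sigma_0+rs_j\}$ are unions of bottom edges of
children. Therefore
\begin{equation}\label{eq:F}
 F(t_0+\tau u,\sigma_0+rs_K)-F(t_0+\tau u,\sigma_0)=r\phi_K(u),
 \qquad\forall u\in[0,R].
\end{equation}
Observe also that the bottom edge of any cell is a union of bottom edges
of children having the same slope and at most half the length. For an
active cell, these are the children with $j=0$.

\emph{Step 3: an almost extremal cell.} Let $g$ be as in the statement.
For a cell $Q$, let $p(Q)$ be the mean of $\partial_tg$ over its bottom
edge, and set
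\[
 V(Q)=\|p(Q)\|^2-\lambda\|a(Q)\|^2,\qquad V^*=\sup_QV(Q),
\]
the supremum being taken over the cells of all stages. The initial cell
has slope $0$, so $0\le V^*\le B^2$.

By the last observation in Step 2, each point of the bottom edge of $Q$
lies in arbitrarily short bottom edges of cells with slope $a(Q)$. If
$\partial_tg$ exists at that point, the corresponding means converge to
it. Hence, for every cell $Q$,
\begin{equation}\label{eq:point}
 \|\partial_tg\|^2\le V^*+\lambda\|a(Q)\|^2
 \quad\text{almost everywhere on the bottom edge of }Q .
\end{equation}
Now fix a cell $Q$ with $V(Q)>V^*-\eta$, and write $p=p(Q)$ and $a=a(Q)$.
Then $\lambda\|a\|^2<B^2+\eta\le2B^2$, so $\|a\|<\theta$ and $Q$ is
active. The notation of Step 2 will be used for this cell.

\emph{Step 4: the collision.} For $0\le j\le K$ and $t\in I$, put
$g_j(t)=g(t,\sigma_0+rs_j)$, and let $p_j=\av_Ig_j'$. Comparing $g_j$ with
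$g_0$ at the endpoints of $I$ and using \eqref{eq:r}, one finds
$\|p_j-p\|\le2rS/\ell\le\eta/B$. Apply \eqref{eq:point} to the children of
$Q$. Since $\phi_j'$ has mean zero on $[0,R]$, this gives
\[
 \av_I\|g_j'\|^2\le V^*+\lambda\|a\|^2
 +\lambda\omega^2\av_{[0,R]}\|\phi_j'\|^2 .
\]
It follows that
\begin{align*}
 \av_I\|g_j'-p\|^2
 &=\av_I\|g_j'\|^2-\|p\|^2-2\langle p,p_j-p\rangle\\
 &\le V^*-V(Q)+2\eta+\lambda\omega^2\av_{[0,R]}\|\phi_j'\|^2\\
 &\le\omega^2\big(1+\lambda\av_{[0,R]}\|\phi_j'\|^2\big).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:phi},
\[
 \av_I\|g_0'-p\|\le\omega,\qquad
 \av_I\|g_j'-p\|\le\omega\big(1+4P\sqrt\lambda\,q^{j-1}\big)\quad(j\ge1).
\]
Define $\gamma_j(u)=r^{-1}(g_j-g_0)(t_0+\tau u)$ for $u\in[0,R]$.
Hypothesis (i) of Lemma~\ref{lem:pursuit} holds because $g$ is
$L$-Lipschitz in $s$. As $\tau/r=1/\omega$, one has for $j\ge1$
\[
 \av_{[0,R]}\|\phi_j'+\gamma_j'\|
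 \le4Pq^{j-1}+2+4P\sqrt\lambda\,q^{j-1}\le Aq^{j-1},
\]
which is hypothesis (ii). Let $u$ be the point given by the lemma, and put
$t=t_0+\tau u$, $s=\sigma_0$ and $s'=\sigma_0+rs_K$. By \eqref{eq:F} and
$s_K\ge1$,
\[
 \|(F+g)(t,s')-(F+g)(t,s)\|=r\|\phi_K(u)+\gamma_K(u)\|
 \le r\rho^K<c\,(s'-s). \qedhere
\]
\end{proof}

\begin{remark}
The principle that a Lipschitz mapping is nearly affine where its stretch
is nearly maximal is central to the work of Preiss \cite{P}, Burago and
Kleiner \cite{BK} and McMullen \cite{M}. Step 3 uses it with the penalty
$\lambda\|a(Q)\|^2$. The penalty keeps the extremal cell active, and it
bounds the speed of $g$ on each segment $I\times\{\sigma_0+rs_j\}$ in
terms of the speed of $\phi_j$. It is essential that $\lambda$, and hence
$A$, be independent of $q$.
\end{remark}

\subsection{The characterization of density}

\begin{theorem}\label{thm:typical}
Let $k\ge2$ and let $m$ be arbitrary. A typical $f\in\cN$ has the
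following property. For every Lipschitz $g:\R^n\to\R^m$ there is a dense
$G_\delta$ subset $\Omega$ of $E$ such that
\[
 \rate{f+g}_e(x)=0\quad\text{for all $x\in\Omega$ and all unit vectors
 $e\in E$ with }\lip_eg<1 .
\]
In particular, if $\lip g<1$, then $f+g$ is strongly metrically subregular
at no point of $\Omega$. If $\cS(E)\ne\varnothing$, the distance from $f$
to $\cS(E)$ in the Lipschitz norm equals $1$.
\end{theorem}

\begin{proof}
Fix orthogonal unit vectors $e,e'\in E$, as well as $L\in(0,1)$ and
$B\ge1$. The family $\cG=\{g:\lip g\le B,\ \lip_eg\le L\}$ is admissible.
With $\Phi$ as in Proposition~\ref{pro:trap}, the mapping
$x\mapsto\Phi(\langle x,e'\rangle,\langle x,e\rangle)$ is a $c$-trap for
$\cG$ and $C=\{se:s>0\}$. So Proposition~\ref{pro:baire} applies.

Intersect the resulting residual sets over rational $L$, integer $B$, and
$e$ in a countable dense subset $D$ of the unit sphere of $E$. Let $f$ lie
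in the intersection and let $g$ be Lipschitz. By Baire's theorem, there is
a dense $G_\delta$ set $\Omega\subseteq E$ on which $\rate{f+g}_e=0$ for
every $e\in D$ with $\lip_eg<1$. Both $\lip_eg$ and $\rate{f+g}_e(x)$ are
Lipschitz functions of $e$, so the restriction $e\in D$ can be removed.

By \eqref{eq:basic}, the second assertion follows, and the distance from
$f$ to $\cS(E)$ is at least $1$. If $\cS(E)$ is nonempty, it is a cone and
has $0$ in its closure, so the distance is at most $\lip f\le1$.
\end{proof}

\begin{remark}
(i) By \cite[Theorem 1.1]{DM}, at a typical point a typical nonexpansive
mapping has every linear operator of norm at most $1$ among its blow-up
limits. If $g$ is an everywhere differentiable contraction, choosing the
operator $-{\rm D}g(x)$ gives $\rate{f+g}(x)=0$. This holds for $n=1$ too,
so the perturbation in Theorem~\ref{thm:curve} cannot in general be
differentiable. Theorem~\ref{thm:typical} says that for $k\ge2$ nonsmooth
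contractions are of no help either.

(ii) There is a consequence for smooth mappings. The sets
$\mathcal U(0,i)$ in the proof of Proposition~\ref{pro:baire} are open and
nonempty, so by mollification they contain $C^\infty$ mappings. Hence, for
$n\ge2$, any $m$, $L<1$ and $c>0$, there is a smooth nonexpansive $f$ such
that every $f+g$ with $\lip g\le L$ has a $c$-collision in $\B$. The lower
Lipschitz constant of the embeddings supplied by Whitney's theorem thus
admits no bound in terms of $n$, $m$, $\lip f$ and the permitted size of
the perturbation. For curves, Theorem~\ref{thm:curve} provides such a
bound.
\end{remark}

The question raised in the introduction can now be answered.

\begin{theorem}\label{thm:main}
The set $\cS(E)$ is dense in $\Lip_0(\R^n,\R^m)$ if and only if
\[
 k\le1\qquad\text{and}\qquad m>n+k .
\]
In that case it contains the open dense set $\{f:\alpha_E(f)>0\}$. In
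particular, the everywhere strongly metrically subregular mappings are
dense if and only if $n=1$ and $m\ge3$, and the same is true of the
bi-Lipschitz embeddings.
\end{theorem}

\begin{proof}
Sufficiency: by \eqref{eq:basic}, the set $\{f:\alpha_E(f)>0\}$ is open
and contained in $\cS(E)$. It is dense by Theorem~\ref{thm:line} and
homogeneity.

Necessity: the case $k\ge2$ is excluded by Theorem~\ref{thm:typical}. The
case $m\le n+k$ is excluded by the classical stability of a transversal
crossing, as follows. Choose linear mappings
$\Lambda_1,\Lambda_2:\R^n\to\R^m$ with
$\Lambda_1(E)+\Lambda_2(\R^n)=\R^m$, and a point $w\in\R^n$ with
$\|w\|=4$. Let $\Phi$ be a Lipschitz mapping with
\[
 \Phi(x)=\Lambda_1x,\qquad\Phi(w+x)=\Lambda_2x,\qquad\forall x\in\B .
\]
After multiplying $\Phi$, $\Lambda_1$ and $\Lambda_2$ by a positive
constant, one may assume that $\Phi$ is nonexpansive. Take linear mappings
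$T_1:\R^m\to E$ and $T_2:\R^m\to\R^n$ with
$\Lambda_2T_2-\Lambda_1T_1=\mathrm{Id}$, and $\varrho>0$ with
$\varrho\|T_i\|\le1$ for $i=1,2$.

If $\lip g\le\varrho/6$, then $y\mapsto g(T_1y)-g(w+T_2y)$ maps
$\varrho\B$ into itself, so it has a fixed point $y$ by Brouwer's theorem.
The mapping $\Phi+g$ then takes the same value at the distinct points
$T_1y\in E$ and $w+T_2y$ of $5\B$. Thus $\Phi$ is a $c$-trap for every
$c>0$, with $C=\R^n\setminus\{0\}$ and $\cG=\{g:\lip g\le\varrho/6\}$.
Proposition~\ref{pro:baire} yields a mapping at distance at least
$\varrho/6$ from $\cS(E)$.

The last assertion is the case $E=\R^n$.
\end{proof}

\section{An application}\label{sec:5}

In Theorem~\ref{thm:typical} the perturbation has to be a contraction in
one direction only. This makes the result relevant to parameterized
equations, even with a single unknown. Consider
\[
 f(p,x)=y,\qquad p\in\R,\quad x\in\R,\quad y\in\R^m,
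\]
where $f$ is Lipschitz, together with the solution mapping
$S_f(p,y)=\{x:f(p,x)=y\}$. Given $(\bar p,\bar x)$, put
$\bar y=f(\bar p,\bar x)$. The mapping $S_f$ is said to have the
\emph{isolated calmness property over $(\bar p,\bar x)$} if there is
$\kappa\ge0$ such that
\[
 |x-\bar x|\le\kappa\big(|p-\bar p|+\|y-\bar y\|\big)
\]
whenever $x\in S_f(p,y)$ and $(p,y,x)$ is near $(\bar p,\bar y,\bar x)$.
This is equivalent to
\begin{equation}\label{eq:calm}
 \rate{f(\bar p,\cdot)}(\bar x)>0 .
\end{equation}
Necessity follows by taking $p=\bar p$, and sufficiency from the
inequality $\|f(\bar p,x)-\bar y\|\le\|y-\bar y\|+|p-\bar p|\lip f$ (for
general results of this kind see \cite{DR09,U}). The next theorem shows
that the property can be enforced for countably many parameter values at
once, but not for all of them.

\begin{theorem}
Let $m\ge3$.

\noindent(i) For every Lipschitz $f:\R^2\to\R^m$, every countable
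$D\subset\R$ and every $\epsilon>0$, there is $g$ with
$\lip g\le\epsilon$ such that $S_{f+g}$ has the isolated calmness property
over every point of $D\times\R$.

\noindent(ii) A typical nonexpansive $f:\R^2\to\R^m$ has the following
property. If $g$ is Lipschitz, with any constant, and
$\sup_p\lip g(p,\cdot)<1$, then $S_{f+g}$ lacks the isolated calmness
property over every point of a dense $G_\delta$ subset of $\R^2$.
\end{theorem}

\begin{proof}
(i) For fixed $p$, the set of $h\in\Lip_0(\R^2,\R^m)$ for which
$h(p,\cdot)$ is bi-Lipschitz is open. It is dense by
Theorem~\ref{thm:curve}, applied with perturbations that depend on $x$
only. By Baire's theorem, the intersection of these sets over $p\in D$ is
dense, and its members satisfy \eqref{eq:calm} on $D\times\R$.

(ii) Apply Theorem~\ref{thm:typical} with $E=\R^2$ and $e=(0,1)$. At the
points of $\Omega$, condition \eqref{eq:calm} fails for $f+g$.
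\end{proof}

\section{Conclusions}\label{sec:6}

Along a point or a line, strong metric subregularity is generic in the
Lipschitz norm exactly when the count of dimensions predicts it. Along a
plane it is never generic. In high codimension the obstruction is purely
metric: by Example~\ref{ex:linear}, small perturbations achieve
injectivity and a positive steepest displacement rate almost everywhere,
yet for a typical nonexpansive mapping the rate still vanishes on a
residual set.

Two questions are left open. The constant in Theorem~\ref{thm:curve} comes
from a long recursion, and its true dependence on $\epsilon$ is not
determined here. Moreover, Lemma~\ref{lem:pursuit} relies on a finite net
of the unit ball of the target, so the argument does not cover mappings
with values in an infinite-dimensional separable Hilbert space.

\end{document}
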